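# Leader Thresholds and W-MSR Collapse for Partial Resilient Consensus in Random Periodic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many leaders are needed for resilient leader-follower consensus in a large random network. The $n$ agents communicate over a periodic sequence of independent Erdős–Rényi digraphs with mean degree $1\ll d\ll n^{F/(F+1)}$, where $F\ge1$ and the period are fixed. The $o(n)$ leaders are placed independently of the graphs, and an $F$-local adversary is chosen with full knowledge of them. We prove that the critical number of leaders, over all protocols, is $\Theta(n/d^{1+1/F})$. Above it, certified propagation brings almost all normal followers to the reference under every attack. Below it, no protocol can guarantee more than $o(n)$ followers. The ratio of our two bounds tends to one as $F$ grows. Strong $(2F+1)$-robustness and the BP-MSR algorithm need more leaders by a factor $\Omega(d^{1/(2F)})$. We also characterize the convergent set of the W-MSR algorithm in every periodic graph sequence, and show that in the random model it obeys an all-or-nothing law. With enough leaders, all normal followers converge if each has in-degree at least $2F+1$ at some time. If a single follower does not, $o(n)$ adversaries can prevent almost every follower from converging exactly.

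## I. Introduction

In resilient leader-follower consensus, followers must learn a reference held by leaders while some agents lie. The standard tools are the Weighted Mean Subsequence Reduced (W-MSR) algorithm [1], [2] and the Certified Propagation Algorithm (CPA) [3]–[5]. Their usual guarantees cover all followers at once and depend on a property of the whole network. Strong $(2F+1)$-robustness is a widely used sufficient condition [2], [6]. Yuan and Ishii [7] gave a necessary and sufficient condition for W-MSR, which quantifies over all adversary sets.

Lee and Panagou [8] asked what survives when such conditions fail. They introduced *partial* resilient leader-follower consensus and the BP-MSR algorithm, in which a follower takes part only after being activated by bootstrap percolation with threshold $2F+1$. They bound its convergent set from inside and outside. In the leaderless setting, Khalyavin and Abbas [9] count non-convergent agents in special graph families. Two questions remain. **How much of a large non-robust network does W-MSR lose, and how much of it can any protocol save?**

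Random graphs are a natural place to answer them. Zhang, Fata and Sundaram [10] showed that robustness and minimum degree have the same threshold in Erdős–Rényi graphs. Mitra and Sundaram [11] derived sufficient conditions for strong robustness from the percolation theory of Janson, Łuczak, Turova and Vallier [12]. These works establish robustness of the entire network. They do not describe partial consensus, or the number of leaders that an arbitrary protocol needs. Percolation with two competing colors is studied in [13], but there the colors arise from a random race. Here an adversary who sees the whole graph chooses them.

*Contributions:* We consider periodic sequences of independent random digraphs under Assumption 1 below.

- We locate the critical number of leaders over all protocols at $\Theta(n/d^{1+1/F})$ (Theorem 1). For large $F$ it is asymptotically twice the critical seed size of percolation with threshold $F+1$. The percolation threshold $2F+1$ used by BP-MSR costs a further factor polynomial in $d$ (Proposition 1).
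- For large $F$ and $d\gg n^{F/(F+2)}$, we show that the critical number of $(F+1)$-fold leader contacts per leader is $2^F\ln2\pm2$. Up to an additive constant, this is the threshold for 2-coloring a random hypergraph.
- We determine the convergent set of W-MSR for every periodic sequence and every $F$-local adversary set (Theorem 2). In the random model, one follower of low in-degree lets the adversary reduce this set to $o(n)$ followers (Theorem 3).

## II. Preliminaries

Let $\mathcal V=\{1,\dots,n\}$ consist of leaders $\mathcal L=\{1,\dots,\ell\}$ and followers $\mathcal F=\mathcal V\setminus\mathcal L$. At time $t$ the agents communicate over the digraph $\mathcal G_{t\bmod T}$. We call $\mathcal G_0,\dots,\mathcal G_{T-1}$ the *snapshots*; $T=1$ is the static case. Let $\mathcal N_i^\tau$ be the in-neighbor set of $i$ in $\mathcal G_\tau$, and define
$$h_i(S)=\max_\tau|\mathcal N_i^\tau\cap S|.$$
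This function is monotone and subadditive in $S$. Throughout, $F\ge1$ and $r=F+1$.

### A. Bootstrap Percolation

The *closure* $\langle S\rangle_k$ is obtained from $S$ by repeatedly adding an agent $i$ for which $h_i$ of the current set is at least $k$. A digraph is strongly $k$-robust with respect to $\mathcal L$ exactly when $\langle\mathcal L\rangle_k=\mathcal V$ in that digraph [8], [11].

### B. Resilient Consensus

Agent $i$ has a state $x_i[t]\in\mathbb R$. Normal leaders set $x_i[t+1]=\phi[t]$, where the reference satisfies $\phi[t]=\phi^*$ for all $t\ge t_C$. Agents in the adversary set $\mathcal A$ may behave arbitrarily, which includes following the protocol. Let $\mathcal L_{\mathcal M}=\mathcal L\setminus\mathcal A$ and $\mathcal F_{\mathcal M}=\mathcal F\setminus\mathcal A$.

**Definition 1.** A set $\mathcal A$ is **$F$-local** if $h_i(\mathcal A)\le F$ for all $i\notin\mathcal A$. It is **admissible** if, in addition, $\mathcal L_{\mathcal M}\ne\emptyset$.

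Every closure $\langle S\rangle_r$ is therefore $F$-local.

A *protocol* is any deterministic or randomized rule in which only the leaders are given the reference. Agents may know the graphs, the leader set and the identities of senders. They may use unlimited memory and any number of communication rounds per step.

**Definition 2.** Fix a protocol and an admissible $\mathcal A$. A normal follower $i$ is **convergent** if $x_i[t]\to\phi^*$ almost surely for all initial states, references and behaviors of $\mathcal A$. A follower is **guaranteed** if it is convergent for every admissible set not containing it.

We compare three protocols.

*W-MSR* [1]. Among the received values strictly above its own, a follower discards the $F$ largest, or all of them if there are fewer. It treats the values strictly below its own symmetrically. It then takes a convex combination of its own value and the retained ones, with all weights at least some $\alpha>0$, which may depend on $n$.

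*BP-MSR* [8]. At each time, the agents run percolation from $\mathcal L$ with threshold $2F+1$ in the current snapshot. Activated followers transmit and apply W-MSR. The other followers keep their states.

*CPA with time stamps*, a routine variant of [3], [5]. Each agent holds and transmits a pair $(x_i,\sigma_i)$, where the integer $\sigma_i$ is initially $-1$. A leader updates to $(\phi[t],t)$. A follower looks for a pair $(v,\sigma)$ with $\sigma>\sigma_i$ such that $r$ current in-neighbors report the value $v$ with stamps at least $\sigma$. If there is one, it adopts such a pair with the largest $\sigma$.

Let $\mathcal R(\mathcal A)$ be obtained from $\mathcal L_{\mathcal M}$ by repeatedly adding a normal follower $i$ for which $h_i$ of the current set is at least $r$.

**Lemma 1.** *Under CPA, every follower in $\mathcal R(\mathcal A)$ reaches $\phi^*$ in finite time and stays there.*

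*Proof.* Any $r$ reports received by a normal follower at one time include a normal one. By induction, a normal agent with stamp $\sigma\ge0$ holds $\phi[t']$ for some $t'\ge\sigma$. Hence a stamp of at least $t_C$ implies the value $\phi^*$. Stamps never decrease. Once $r$ normal in-neighbors of $i$ in one snapshot have such stamps, $i$ obtains one within a period. Induction along the construction of $\mathcal R(\mathcal A)$ completes the proof. ∎

## III. Problem Statement

**Assumption 1.** The integers $F$ and $T$ are fixed. Each ordered pair of distinct agents is an edge of each snapshot independently with probability $p=d/n$. As $n\to\infty$, we have $d\to\infty$, $np^{F+1}\to0$ and $2\le\ell=o(n)$.

An event holds *with high probability* (w.h.p.) if its probability tends to one. Implicit constants may depend on $F$, $T$ and other fixed parameters. The natural scale for $\ell$ is
$$u=\Big(\frac{r!}{Tnp^r}\Big)^{1/F}=\Big(\frac{r!}{T}\Big)^{1/F}\frac{n}{d^{1+1/F}}.$$
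It satisfies
$$u\to\infty,\qquad up=\Theta(d^{-1/F}),\qquad np^ru^F=\Theta(1).\tag{1}$$
When $\ell=\Theta(u)$, the quantity $\rho=(\ell/u)^F$ is asymptotically the expected number, per leader, of pairs $(i,\tau)$ such that $i$ has $r$ leader in-neighbors in $\mathcal G_\tau$.

A follower $i$ is **weak** if $h_i(\mathcal V)\le2F$. Weak followers exist w.h.p. if $Td\le(1-\varepsilon)\ln n$, and are absent w.h.p. if $d\ge2\ln n$.

**Problem 1.** Under Assumption 1, determine the number of leaders needed for almost all normal followers to be convergent for every admissible $\mathcal A$, and determine whether W-MSR and BP-MSR attain it.

## IV. Partial Resilient Consensus in Random Graphs

### A. Percolation Estimates

We use the sequential exposure of [12]. Give each agent $j$ independent random sets $O_j^0,\dots,O_j^{T-1}$, each containing every agent independently with probability $p$. The out-neighbors of $j$ in $\mathcal G_\tau$ are $O_j^\tau\setminus\{j\}$.

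Suppose that distinct agents $v_1,v_2,\dots$ are *processed* in turn, each chosen using only the sets of its predecessors. Then their sets form an i.i.d. sequence. If the process stops, we extend this sequence by independent copies.

The first lemma is the subcritical bound of [12], adapted to our model.

**Lemma 2.** *Fix $k\ge r$ and $\varepsilon>0$, and put $b_k=((k-1)!/(Tnp^k))^{1/(k-1)}$. If $S$ is a fixed set with $|S|\le(1-\varepsilon)(1-1/k)b_k$, then w.h.p. $|\langle S\rangle_k|<b_k$, and any given agent outside $S$ lies outside $\langle S\rangle_k$ w.h.p.*

*Proof.* Note that $b_k\to\infty$ and $b_k=o(n)$. Process the members of the closure one at a time, and let $m=\lfloor b_k\rfloor$. The number $Y$ of agents outside $S$ activated by the first $m$ terms of the i.i.d. sequence is binomial, with mean at most $nT(mp)^k/k!\le m/k$. Thus $|S|+Y<m$ w.h.p., so the process stops before step $m$. The last claim follows by symmetry among the agents outside $S$. ∎

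Define
$$c_F^-=\frac{2F}{(F+1)^{1+1/F}},\qquad c_F^+=2\Big(\frac{\ln2}{1-2^{-F}}\Big)^{1/F}.$$

The next lemma is the main step. An adversary cannot stop the reference by corrupting the agents it reaches, because the corrupted set must itself fail to percolate. We treat normal and corrupted agents as two colors. A union bound over adversary sets would cost a factor of order $\ln d$ in the exponent. We instead count colors in order of activation, which costs one bit per agent.

**Lemma 3.** *Fix $\beta\in(0,1]$ and $c>0$ with $\beta c^F>(c_F^+)^F$. Let $S,W$ be fixed disjoint sets with $|S|=\lceil cu\rceil$ and $|W|=(\beta+o(1))n$. There is a constant $\delta>0$ such that w.h.p. the following holds. If $X_0,X_1$ are disjoint, $S\subseteq X_0\cup X_1$, and*
$$h_i(X_0)\le F\ \text{ and }\ h_i(X_1)\le F\quad\text{for all }i\in W\setminus(X_0\cup X_1),\tag{2}$$
*then $|X_0\cup X_1|\ge\delta n$. The proof uses only the edges from $S\cup W$ into $W$.*

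*Proof.* Let $s=|S|$. For a word $\chi\in\{0,1\}^m$ with $m\ge s$, build a list that initially consists of $S$. Process its entries $v_1,v_2,\dots$ in order, giving $v_j$ the color $\chi_j$. After each step, append in increasing order every unlisted $i\in W$ that has $r$ processed in-neighbors of one color in some snapshot. Call $\chi$ *fatal* if $v_m$ gets processed and the list then has exactly $m$ entries.

Given $X_0,X_1$, color each processed agent according to the set containing it. By (2) and induction, every listed agent lies in $X_0\cup X_1$. This produces a fatal word of length at most $|X_0\cup X_1|$. It suffices to show that w.h.p. no word of length at most $\delta n$ is fatal.

Fix $\chi$ with $m_0$ zeros and $m_1$ ones, and let $\psi(a)=\Pr(\mathrm{Bin}(a,p)\ge r)$. The number of agents of $W$ activated by the first $m$ terms of the i.i.d. sequence is $Y\sim\mathrm{Bin}(|W|,\pi)$, where
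$$\pi=1-\big[(1-\psi(m_0))(1-\psi(m_1))\big]^T.$$
If $\chi$ is fatal, then $Y=m-s$. Markov's inequality for $2^{-FY}$ gives
$$\Pr(Y\le m-s)\le2^{F(m-s)}\exp\big(-(1-2^{-F})|W|\pi\big).$$
Let $\pi_m$ be the minimum of $\pi$ over all words of length $m$. The expected number of fatal words of that length is at most
$$\exp\Big(\big(m+F(m-s)\big)\ln2-(1-2^{-F})|W|\pi_m\Big).\tag{3}$$

*Case 1: $m\le\eta/p$, for a small constant $\eta$.* Here $\psi(m_a)\ge(1-\eta)\binom{m_a}{r}p^r$. Since $m\ge s\to\infty$, convexity gives
$$\binom{m_0}{r}+\binom{m_1}{r}\ge(1-o(1))\,2^{-F}\frac{m^r}{r!}.$$
Using $\pi\ge1-e^{-T(\psi(m_0)+\psi(m_1))}$ and $Tnp^r/r!=u^{-F}$, we obtain
$$|W|\pi_m\ge(1-O(\eta)-o(1))\,\beta\,2^{-F}m(m/u)^F.$$
Now $m/u\ge cm/s$ and $(1-2^{-F})\beta2^{-F}c^F>\ln2$. For sufficiently small $\eta$ there is therefore a constant $\gamma>0$ with
$$(1-2^{-F})|W|\pi_m\ge(1+\gamma)\,m(m/s)^F\ln2.$$
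By Bernoulli's inequality, $m(m/s)^F=s(m/s)^{F+1}\ge m+F(m-s)$. Hence (3) is at most $2^{-\gamma m}$.

*Case 2: $\eta/p<m\le\delta n$.* One color occurs at least $\eta/(2p)$ times, so $\pi_m$ is bounded below by a positive constant independent of $\delta$. The positive term in (3) is at most $r\delta n\ln2$. For small $\delta$, (3) is $e^{-\Omega(n)}$.

The sum of these bounds over $s\le m\le\delta n$ tends to zero. ∎

The last estimate is a standard expansion argument; compare [14, Lemma 2.2].

**Lemma 4.** *Fix $\delta>0$. W.h.p., every $U\subseteq\mathcal F$ with $|U|\le(1-\delta)n$ has the following properties.*

1. *If $h_i(\mathcal F\setminus U)\le2F+1$ for all $i\in U$, then $|U|<ne^{-d/2}$.*
2. *If $U\ne\emptyset$ and $h_i(\mathcal V\setminus U)\le2F$ for all $i\in U$, then $U$ contains a weak follower.*

*Proof.* Different agents have independent in-neighborhoods. For the first claim, the expected number of such sets of size $s$ is at most $(enq_s/s)^s$, where $q_s=\Pr(\mathrm{Bin}(|\mathcal F|-s,p)\le2F+1)$.

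If $n/10\le s\le(1-\delta)n$, then $q_s=o(1)$. If $ne^{-d/2}\le s<n/10$, then $q_s\le e^{-0.8d}$. In both ranges $enq_s/s=o(1)$ uniformly, so the sum over $s$ tends to zero.

In a counterexample to the second claim, every $i\in U$ has an in-neighbor in $U$ in some snapshot. This event is independent of the edges from outside $U$ to $i$. The expected number of counterexamples of size $s$ is thus at most
$$\binom ns\big(Tsp\,e^{-\Omega(d)}\big)^s\le\big(eTd\,e^{-\Omega(d)}\big)^s.$$
The sum over $s\ge1$ again tends to zero. ∎

### B. The Number of Leaders

We use one external result, due to Achlioptas and Moore [15]. There is a $k_0$ such that, for every fixed $k\ge k_0$, a hypergraph on $N\to\infty$ vertices with at most $(2^{k-1}\ln2-1)N$ independent uniformly random $k$-element edges has w.h.p. a 2-coloring with no monochromatic edge.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon>0$. Each of the following holds w.h.p.*

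*(a) Suppose $\ell\ge(1+\varepsilon)c_F^+u$. For every admissible $\mathcal A$, fewer than $ne^{-d/2}$ normal followers lie outside $\mathcal R(\mathcal A)$, and all the others are convergent under CPA. If no follower is weak, $\mathcal R(\mathcal A)$ contains every normal follower.*

*(b) Suppose $\ell\le(1-\varepsilon)c_F^-u$. Every protocol guarantees at most $2u=o(n)$ followers, and some admissible set leaves at least $(\frac12-o(1))n$ normal followers non-convergent.*

*(c) Suppose $F+1\ge\max\{k_0,3\}$, $d\gg n^{F/(F+2)}$ and $\rho\le2^F\ln2-2$. No protocol guarantees any follower.*

*Proof.* **(a)** Apply Lemma 3 with $W=\mathcal F$ and with $S$ the first $\lceil(1+\varepsilon)c_F^+u\rceil$ leaders. For every admissible $\mathcal A$, the sets $X_0=\mathcal A$ and $X_1=\mathcal R(\mathcal A)$ satisfy its hypotheses. Hence $U=\mathcal F_{\mathcal M}\setminus\mathcal R(\mathcal A)$ has size at most $(1-\delta)n$. Each $i\in U$ satisfies
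$$h_i(\mathcal V\setminus U)\le h_i(\mathcal A)+h_i(\mathcal R(\mathcal A))\le2F.$$
Lemmas 4 and 1 give the claim.

**(b)** We first recall a classical indistinguishability argument; see [4]. Suppose $\mathcal A_0,\mathcal A_1$ are admissible and $\mathcal L\subseteq\mathcal A_0\cup\mathcal A_1$. Let every agent run the protocol, giving reference $1$ to the leaders in $\mathcal A_0$ and reference $0$ to the other leaders.

This is a legal execution with adversary set $\mathcal A_0$ and reference $0$. It is also a legal execution with adversary set $\mathcal A_1$ and reference $1$. Every follower outside $\mathcal A_0\cup\mathcal A_1$ is therefore non-convergent for at least one of the two sets.

Split $\mathcal L$ into fixed halves $S_0,S_1$, and let $\mathcal A_a=\langle S_a\rangle_r$. We have $b_r=r^{-1/F}u$ and $c_F^-u=2(1-1/r)b_r$. By Lemma 2, w.h.p. each $\mathcal A_a$ has fewer than $u$ members and misses a leader of the other half. Both sets are admissible, which proves (b).

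**(c)** Let $\ell'=\lfloor(2^F\ln2-2)^{1/F}u\rfloor\ge\ell$. The $nT$ sets
$$H_{i,\tau}=\{j\le\ell':i\in O_j^\tau\}$$
are i.i.d., and $H_{i,\tau}\supseteq\mathcal N_i^\tau\cap\mathcal L$. The expected number with more than $r$ elements is $O(n(up)^{F+2})=O(nd^{-1-2/F})=o(1)$.

The number with exactly $r$ elements is binomial with mean at most $(2^F\ln2-2)\ell'$, so w.h.p. it is at most $(2^F\ln2-1)\ell'$. Given their number, these sets are independent and uniform. By [15], w.h.p. there is a 2-coloring of $\{1,\dots,\ell'\}$ in which no $H_{i,\tau}$ has $r$ members of one color.

The color classes split $\mathcal L$ into two $F$-local sets. If one of them is empty, any split into nonempty parts has the same property. Apply the argument in (b) to the two parts. ∎

**Remark 1.** Both $c_F^-$ and $c_F^+$ tend to $2$ as $F\to\infty$. The critical seed size for percolation with threshold $F+1$ is $c_F^-u/2$ (cf. [12]). Moreover, $(c_F^+)^F<2^F\ln2+2$. In the range of (c), consensus of almost all followers is thus impossible for $\rho\le2^F\ln2-2$ and possible for $\rho\ge2^F\ln2+2$.

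**Proposition 1.** *Let Assumption 1 hold, fix $\varepsilon>0$, and define*
$$\ell_{\rm BP}=\frac{2F}{2F+1}\Big(\frac{(2F)!}{np^{2F+1}}\Big)^{1/(2F)}=\Theta\big(d^{1/(2F)}u\big).$$
*If $\ell\le(1-\varepsilon)\ell_{\rm BP}$, then w.h.p. no snapshot is strongly $(2F+1)$-robust with respect to $\mathcal L$, and only $o(n)$ followers are convergent under BP-MSR, even when $\mathcal A=\emptyset$.*

*Proof.* Apply Lemma 2 to each snapshot, with period one and $k=2F+1$. Only $O(\ell_{\rm BP})=o(n)$ followers are ever activated. The others keep their initial states. ∎

Applying Lemma 2 to the union of the snapshots shows that strong $(2F+1)$-robustness of that union also requires $\Omega(\ell_{\rm BP})$ leaders.

### C. The Convergent Set of W-MSR

This subsection is deterministic. Fix a periodic sequence and an admissible $\mathcal A$.

**Definition 3.** A set $C\subseteq\mathcal F_{\mathcal M}$ is **self-sustaining** if:

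- **(S1)** $h_i\big(\mathcal V\setminus(C\cup\mathcal L_{\mathcal M})\big)\le F$ for every $i\in C$;
- **(S2)** every nonempty $C'\subseteq C$ contains an $i$ with $h_i\big((C\cup\mathcal L_{\mathcal M})\setminus C'\big)\ge r$.

Condition (S2) is equivalent to the existence of an ordering $i_1,i_2,\dots$ of $C$ with $h_{i_k}(\mathcal L_{\mathcal M}\cup\{i_1,\dots,i_{k-1}\})\ge r$ for each $k$. It follows that unions of self-sustaining sets are self-sustaining. Let $C^*(\mathcal A)$ be the largest one.

**Theorem 2.** *The convergent set of W-MSR is exactly $C^*(\mathcal A)$. There is a single execution in which all other normal followers stay bounded away from the reference.*

*Proof.* **Convergence.** Let $C$ be self-sustaining, and translate so that $\phi^*=0$. For $t>t_C$, put $M[t]=\max\{0,\max_{i\in C}x_i[t]\}$. By (S1), a member of $C$ receives at most $F$ values above $M[t]$, and it discards all of them. Thus $M[t]$ is nonincreasing.

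Fix $t_0>t_C$ and let $g_i[t]=M[t_0]-x_i[t]$. We claim that
$$g_{i_k}[t]\ge\alpha^{kT}M[t_0]\quad\text{for all }t\ge t_0+kT.$$
Let $\theta=\alpha^{(k-1)T}M[t_0]$. By induction, at some time $t'\in[t-T,t-1]$, agent $i_k$ receives $r$ values with gap at least $\theta$. Either its own gap is at least $\theta$, or these values are all below its own and one is retained. All retained gaps are nonnegative, so $g_{i_k}[t'+1]\ge\alpha\theta$. The self-weight then gives $g_{i_k}[t]\ge\alpha^T\theta$, as claimed.

Hence $M[t_0+|C|T]\le(1-\alpha^{|C|T})M[t_0]$, and $M[t]\to0$. The lower bound is symmetric.

**Non-convergence.** Let the normal leaders always hold $0$, let the normal followers start at $1$, and let the adversaries always send $1$. All states remain in $[0,1]$. Define
$$Z=\{i\in\mathcal F_{\mathcal M}:\inf_tx_i[t]=0\}.$$
Choose $\theta\in(0,1]$ no larger than any value ever sent by an agent outside $Z\cup\mathcal L_{\mathcal M}$. It suffices to show that $Z$ is self-sustaining.

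If $i\in Z$ violates (S1), it receives $r$ values of at least $\theta$ once per period. The argument above gives $x_i[t]\ge\alpha^T\theta$ for all $t$, a contradiction.

Suppose a nonempty $C'\subseteq Z$ violates (S2). As long as all states in $C'$ are at least $\theta$, each member receives at most $F$ values below $\theta$ and discards them. By induction these states never fall below $\theta$, again a contradiction. ∎

**Remark 2.** The case $C^*(\mathcal A)=\mathcal F_{\mathcal M}$ recovers the one-hop condition of [7] for periodic graphs. For a given $\mathcal A$, the set $C^*(\mathcal A)$ is computable in polynomial time. Start from $\mathcal F_{\mathcal M}$, and repeatedly delete followers that violate (S1) or are not reached by percolation from $\mathcal L_{\mathcal M}$ within the current set.

### D. The Collapse of W-MSR

By (S1), a follower with $F$ adversarial in-neighbors and one non-convergent in-neighbor in the same snapshot is itself non-convergent. Failure can therefore be passed along. We show that an $F$-local adversary can pass it along until it percolates without further help.

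Let $D$ consist of one or two followers. In the *damaged model*, the sets $\mathcal N_w^\tau$ for $w\in D$ are prescribed, pairwise disjoint subsets of $\mathcal F\setminus D$, each of size at most $2F$. All other in-neighborhoods are random as before. Lemma 4 still applies to sets disjoint from $D$. Lemmas 4 and 5 also allow $\ell=0$.

For $w\in D$, let $\Pi_w(\mathcal A)$ be obtained from $\mathcal A\cup\{w\}$ by repeatedly adding an agent $i\in\mathcal F\setminus D$ for which $h_i$ of the current set is at least $r$.

**Lemma 5.** *There are constants $K,\delta>0$ such that, in the damaged model, w.h.p. there is an $F$-local set $\mathcal A\subseteq\mathcal F\setminus D$ with $|\mathcal A|\le Ku$ and*
$$h_w(\mathcal V\setminus\mathcal A)\le F,\qquad|\Pi_w(\mathcal A)|\ge\delta n\qquad\text{for all }w\in D.$$

*Proof.* Fix $c$ with $c^F/3>(c_F^+)^F$. Put $s=\lceil cu\rceil$, $K=2Fc+1$ and $m=\lceil\ln d\rceil$.

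**Step 1: a uniform bound.** W.h.p., every set $A$ with $|A|\le Ku$ satisfies
$$|\{i\notin D:h_i(A)\ge j\}|\le6Tn(Kup)^j,\qquad1\le j\le F.\tag{4}$$
It suffices to consider $|A|=\lfloor Ku\rfloor$. The left side is a sum of independent indicators with mean at most $\mu_j=Tn(Kup)^j$. It exceeds $6\mu_j$ with probability at most $2^{-6\mu_j}$, and $\mu_j=\Omega(1/p)$ by (1). There are only $\exp(O(u\ln d))=\exp(o(1/p))$ choices of $A$, so a union bound proves (4).

**Step 2: initialization.** Put $\min\{F,|\mathcal N_w^\tau|\}$ members of each prescribed set into $\mathcal A$. Then $h_w(\mathcal A)\le F$ and $h_w(\mathcal V\setminus\mathcal A)\le F$ for $w\in D$. Expose the out-edges of $\mathcal A$. Since $|\mathcal A|=O(1)$ and $np^r\to0$, w.h.p. $h_i(\mathcal A)\le F$ for every agent $i$.

Split the followers outside $D$ and the prescribed sets into three parts $Q,V_1,V_2$, each of size $(\frac13+o(1))n$. New adversaries will come from the *pool* $Q$. Let $E\subseteq V_1$, initially empty, be the set of examined agents. We maintain three invariants:

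- All out-edges of $\mathcal A$ are exposed, and $h_i(\mathcal A)\le F$ for every $i$.
- No edge leads from the current pool to $E\cup D$.
- All other potential edges out of the current pool are unexposed.

We abort if the pool has fewer than $n/4$ members, or if (4) fails for the current $\mathcal A$. Both conditions depend only on exposed edges.

**Step 3: a trial.** To *try* an agent $v\in V_1\setminus E$, expose all edges from the pool to $v$ in all snapshots. Let $a=|\mathcal N_v^0\cap\mathcal A|\le F$. If possible, choose a set $J$ of $F-a$ pool members that point to $v$ in $\mathcal G_0$ and in no other snapshot. Remove all in-neighbors of $v$ from the pool, add $v$ to $E$, and expose the remaining out-edges of $J$.

The trial *succeeds* if $J$ exists and $h_i(\mathcal A\cup J)\le F$ for all $i$. In that case we add $J$ to $\mathcal A$, so that $v$ has exactly $F$ adversarial in-neighbors in $\mathcal G_0$. The invariants hold after either outcome.

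We bound the conditional probability of success. The set $J$ exists with probability $1-o(1)$, because $d\to\infty$. No violation can occur at an agent of $E\cup D$. For any other agent $i$ and snapshot $\tau$, put $j=|\mathcal N_i^\tau\cap\mathcal A|$. A violation is impossible if $j=0$, since $|J|\le F$. Otherwise its probability is at most $(Fp)^{r-j}\le\frac12$.

These violations are independent. By (4) and (1), their probabilities sum to at most
$$\sum_{j=1}^F6T^2n(Kup)^j(Fp)^{r-j}=O(np^ru^F)=O(1).$$
Every trial therefore succeeds with conditional probability at least a constant $\gamma>0$.

**Step 4: growth.** For each $w\in D$ in turn, start with $P_w=\emptyset$ and a queue containing $w$. Remove an agent $y$ from the queue and expose its out-edges into $V_1\setminus E$ in $\mathcal G_0$. If it has at least $m$ such out-neighbors, try the first $m$ of them in order, stopping after two successes. Add each successful agent to $P_w$ and to the queue. Repeat until $|P_w|=s$ or the queue is empty.

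There are $O(ms)$ trials in total, so $|E|=o(n)$. Also $|\mathcal A|\le2FT+2Fs\le Ku$. The expected number of agents removed from the pool is $O(msd)=O(n\cdot up\ln d)=o(n)$. By Markov's inequality and Step 1, w.h.p. we never abort.

Unless we abort or finish, each removed agent yields two successes with conditional probability at least $1-\eta$, where $\eta=o(1)$. This holds because $d/m\to\infty$ and $\gamma m\to\infty$. The queue length thus increases by one with probability at least $1-\eta$, and never decreases by more than one. By the gambler's ruin bound, it reaches zero with probability at most $\eta/(1-\eta)$. Hence w.h.p. $|P_w|=s$ for every $w\in D$.

Each member of $P_w$ has $r$ in-neighbors in $\mathcal G_0$ consisting of $F$ adversaries and the agent $y$ from which it was found. By induction, $P_w\subseteq\Pi_w(\mathcal A)$.

**Step 5: percolation.** No edge from $P_w\cup V_2$ into $V_2$ has been exposed. Apply Lemma 3 with $S=P_w$, $W=V_2$, $X_0=\emptyset$ and $X_1=\Pi_w(\mathcal A)$. It gives $|\Pi_w(\mathcal A)|\ge\delta n$ w.h.p. ∎

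**Theorem 3.** *Let Assumption 1 hold and fix $\varepsilon>0$. W.h.p., W-MSR has the following properties.*

*(a) If $\ell\ge(1+\varepsilon)c_F^+u$ and no follower is weak, then every normal follower is convergent for every admissible $\mathcal A$.*

*(b) If some follower is weak, there is an admissible set of $O(u)=o(n)$ followers for which fewer than $ne^{-d/2}$ followers are convergent.*

*Proof.* **(a)** By Theorem 1(a), $\mathcal F_{\mathcal M}$ satisfies (S2). It satisfies (S1) because $\mathcal A$ is $F$-local. Theorem 2 applies.

**(b)** Call a weak follower $w$ *useful* if the conclusion of Lemma 5 holds with $D=\{w\}$. Condition on $w$ being weak and on its in-degrees. Its in-neighborhoods are then uniform sets of bounded size, independent of all other in-neighborhoods. W.h.p. they are pairwise disjoint and contain no leader. Lemma 5 gives
$$\theta_n:=\Pr(w\text{ is not useful}\mid w\text{ is weak})\to0.$$

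The number of weak followers is binomial; let $\lambda$ be its mean. The expected number of weak followers that are not useful is $\theta_n\lambda$. By the inequalities of Markov and Chebyshev, the probability that weak followers exist but none is useful is at most
$$\min\{\theta_n\lambda,\ 4/\lambda+2\theta_n\}.$$
This tends to zero, as one sees by comparing $\lambda$ with $\theta_n^{-1/2}$.

Let $w$ be useful, with adversary set $\mathcal A$, and put $C=C^*(\mathcal A)$. Since $h_w(\mathcal V\setminus\mathcal A)\le F$, condition (S2) gives $w\notin C$. Induction using (S1) then gives $\Pi_w(\mathcal A)\cap C=\emptyset$, so $|C|\le(1-\delta)n$. Condition (S1) also gives $h_i(\mathcal F\setminus C)\le F$ for $i\in C$. Lemma 4 yields $|C|<ne^{-d/2}$, and Theorem 2 completes the proof. ∎

To *damage* an agent means to delete all but $2F$ uniformly chosen incoming edges in each snapshot.

**Corollary 1.** *Let Assumption 1 hold with $d\ge2\ln n$, and fix $\varepsilon>0$.*

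*(a) Suppose $\ell\ge(1+\varepsilon)c_F^+u$. W.h.p., W-MSR guarantees every follower. After one given follower is damaged, w.h.p. there is an admissible set of size $o(n)$ for which no follower is convergent under W-MSR, while CPA still guarantees every undamaged follower.*

*(b) Suppose instead that $\ell=0$, and two given agents $w_0,w_1$ are damaged. W.h.p., an $F$-local set of size $o(n)$ can make every other normal agent running W-MSR approach $x_{w_0}[0]$ and $x_{w_1}[0]$ alternately, infinitely often and with errors tending to zero.*

*Proof.* Here $ne^{-d/2}\le1$. W.h.p. no follower is weak before the damage, and the retained in-neighborhoods satisfy the conditions of the damaged model.

**(a)** The first claim is Theorem 3(a). The second follows from Lemma 5 as in the last paragraph of the proof of Theorem 3. For the third, repeat the proof of Theorem 1(a) with the damaged follower removed from $W$ and $U$. This raises the bound on $h_i(\mathcal F\setminus U)$ to $2F+1$, which Lemma 4 allows.

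**(b)** Take $\mathcal A$ from Lemma 5, with $D=\{w_0,w_1\}$. For $w\in D$, each member $i$ of $U=\mathcal V\setminus(\Pi_w(\mathcal A)\cup D)$ has $h_i(\mathcal V\setminus U)\le F+1$. By Lemma 4, $U$ is empty.

The adversaries always send each damaged agent its own initial state. That agent receives at most $F$ different values and never moves. To all other agents, they send $x_w[0]$ for a chosen $w\in D$.

The set $C=\mathcal V\setminus(\mathcal A\cup D)$ then satisfies (S1) and (S2), with $\mathcal A\cup\{w\}$ in the role of $\mathcal L_{\mathcal M}$. By the convergence part of Theorem 2, all of $C$ approaches $x_w[0]$ from any current state. The adversaries switch $w$ after sufficiently long phases. ∎

**Remark 3.** Theorem 3 concerns exact convergence. It gives no lower bound on the residual error that is uniform in $n$. In the leaderless setting of Corollary 1(b), the same mechanism produces oscillations whose amplitude does not shrink with $n$.

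## V. Comparison of the Algorithms

Suppose that $(1+\varepsilon)c_F^+u\le\ell\le(1-\varepsilon)\ell_{\rm BP}$. The endpoints of this range differ by a factor $\Theta(d^{1/(2F)})$. The table gives the convergent normal followers under each algorithm's worst admissible set, w.h.p.

| Algorithm | Some follower is weak | No follower is weak |
|---|---|---|
| W-MSR | $o(n)$ | all |
| BP-MSR | $o(n)$ | $o(n)$ |
| CPA with time stamps | all but $o(n)$ | all |

Throughout this range, no snapshot is strongly $(2F+1)$-robust. When $Td\le(1-\varepsilon)\ln n$, both MSR algorithms can lose almost the entire network, although almost all of it can be saved. The constants in Theorem 1 take the following values.

| $F$ | 1 | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|---|
| $c_F^-$ | 0.50 | 0.77 | 0.94 | 1.16 | 1.43 | 1.81 |
| $c_F^+$ | 2.77 | 1.92 | 1.85 | 1.87 | 1.93 | 1.99 |

## VI. Conclusions

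Under Assumption 1, consensus of almost all normal followers against a worst-case $F$-local adversary becomes possible at $\Theta(n/d^{1+1/F})$ leaders. Certified propagation attains this order, whereas BP-MSR needs polynomially more in $d$. W-MSR attains it when no follower is weak, and otherwise can be made to lose almost every follower.

We have not determined the exact threshold constant for a fixed $F$, and the hypergraph lower bound is proved only for large $F$ and $d\gg n^{F/(F+2)}$. Our leaders are also placed without regard to the graphs. Without adversaries, optimized placement saves a factor of order $\ln d$ in undirected random graphs [14]. Whether the same saving is possible against an adversary is left open.
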